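# Size lower bounds for approximate stochastic linear quadratic design by semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal cost of a discounted stochastic linear quadratic (SLQ) problem with $n$ states and $m$ inputs is the value of a semidefinite program (SDP) with one linear matrix inequality (LMI) of order $n+m$. We ask whether smaller LMIs can approximate this cost. Any program with $l$ LMIs of order at most $N$ is allowed, with arbitrary auxiliary variables, provided that the cost weights enter affinely. For an explicit plant with $m=n$, approximation within a factor $\alpha$ for all input weights $R\succeq I$ with $\operatorname{tr}R\le4n$ requires $N+\log l\ge cn/\alpha$. A linear program attains this order for $2\le\alpha\le n/\log n$. If the weights also satisfy $R\preceq200\alpha I$, one still needs $N\log n+\log l\ge c\sqrt n/\alpha$. The same proof shows that a constant-factor approximation of the $n\times n$ positive semidefinite matrices of trace one, by LMIs of order at most a small multiple of $n$, needs $e^{\Omega(n)}$ of them. The earlier bound was $e^{\Omega(\min\{\sqrt n,\,n/N\})}$.

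## 1. Introduction

Many methods of reinforcement learning replace the Bellman equation by an inequality and optimize over its solutions. For general systems this gives a linear program whose constraints are sampled [5]. For linear dynamics and quadratic costs, the constraints combine into one LMI. This fact underlies the primal-dual view of Q-learning in [3] and the data-driven designs in [4, 6].

Guo, Jiang and Zhang [1] developed this approach for discounted SLQ problems, and extended it to multiplicative noise in [2]. Their model-based SDP has two LMIs, of orders $n+2m$ and $n+m$. Their model-free version starts from $l$ experiments of horizon $N$, each of which compresses the Bellman inequality to order $N$, and it requires $N\ge n+m$. It is natural to ask whether a larger number of inequalities can make up for a smaller order, if some accuracy is given up and the program may be reformulated freely.

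The closest results concern the semidefinite cone itself. It has no exact representation by smaller LMIs [7, 8]. Exponential bounds are known for polyhedral approximations of a particular spectrahedron [9], and for exact descriptions of the correlation polytope by LMIs of fixed order [10]. For constant-factor approximation of the $n\times n$ positive semidefinite matrices of trace one, exponential bounds are known for constructions without auxiliary variables [11, 13]. With auxiliary variables, Fawzi [12] proved $\log l=\Omega(\sqrt n)$ for $N=1$, and Song and Parrilo [13] proved
$$\log l=\Omega(\min\{\sqrt n,\ n/N\}).$$
For the weaker requirement of preserving the Gaussian width, the corresponding bounds are $\Omega(n^{1/3})$ and $\Omega(\min\{n^{1/3},\sqrt{n/N}\})$. These are the best bounds known to us. They leave room for linear programs of subexponential size, and for polynomially many LMIs of order $n/\log n$.

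This paper excludes both possibilities, for the SLQ cost and for the matrices of trace one. For programs in which the weights enter affinely, the results are as follows.

- For an explicit plant with $m=n$, approximating the optimal cost within a factor $\alpha$ on $\{R\succeq I,\ \operatorname{tr}R\le4n\}$ requires $N+\log l\ge cn/\alpha$ (Theorem 1).
- For $2\le\alpha\le n/\log n$, this order is attained with $N=1$ (Theorem 2 and Corollary 1).
- If the weights also satisfy $R\preceq200\alpha I$, then $N\log n+\log l\ge c\sqrt n/\alpha$ (Theorem 1). We do not know whether this bound is tight.
- Approximating the positive semidefinite matrices of trace one within a factor $\alpha$ also requires $N+\log l\ge cn/\alpha$ (Corollary 2).

Section 2 defines the programs under study. Section 3 proves two bounds on factorizations with small blocks, and Section 4 applies them to SLQ design. Section 5 works out two examples, and Section 6 concludes.

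*Notation.* $\mathcal S^n$ is the set of real symmetric matrices of order $n$, and $\langle U,V\rangle=\operatorname{tr}(U^\top V)$. The Euclidean, operator, Frobenius and nuclear norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\hat x=x/|x|$. The standard Gaussian measure is $\gamma$, and $D(\mu)$ is the relative entropy of $\mu$ with respect to $\gamma$. Total variation distance is the largest difference of probabilities of an event. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. Problem formulation and preliminaries

Consider the system and cost
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad J=\sum_{k\ge0}r^k\,\mathbb E\left(x_k^\top Qx_k+u_k^\top Ru_k\right).$$
Here $(A,B)$ is stabilizable, $0<r<1$ and $W=Q\oplus R\succ0$. The initial state $x_0\sim\mathcal N(\mu_0,\Sigma_0)$ and the noises $w_k\sim\mathcal N(0,\Sigma)$ are independent. Put
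$$X=\mu_0\mu_0^\top+\Sigma_0+\tfrac r{1-r}\Sigma,\qquad \mathcal B(P,W)=W+r[A\ B]^\top P[A\ B]-P\oplus0 .$$
The Riccati solution $P^*=P^*(W)$ is the greatest solution of the Bellman inequality $\mathcal B(P,W)\succeq0$, and the optimal discounted cost is
$$J^*(W)=\operatorname{tr}(XP^*)=\max\{\operatorname{tr}(XP):\mathcal B(P,W)\succeq0\}.\tag{1}$$
This is the dual problem of [1] after elimination of the Q-function variable. We compare it with all programs of the following form.

**Problem 1** (program of size $(l,N)$, where $l,N\ge1$).
$$v(W)=\sup_\theta\{F_0(\theta,W):\ E(\theta,W)=0,\ F_i(\theta,W)\succeq0,\ i=1,\dots,l\}.$$
All maps are jointly affine in $(\theta,W)$, and $F_1,\dots,F_l$ are symmetric matrices of order at most $N$. The numbers of variables and equations are unrestricted. The coefficients may depend arbitrarily on $A,B,r,X$.

**Definition 1.** For $\alpha\ge1$, the program is an *$\alpha$-approximation* on a set of weights if $J^*/\alpha\le v\le J^*$ on that set.

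**Remark 1.** Some restriction on the dependence on $W$ is necessary, since otherwise $J^*(W)$ could be supplied as a coefficient. Affine dependence holds for the model-based SDP of [1] and for sampled Bellman inequalities. Linear programs have $N=1$, and second-order cone programs can be written with $N=2$.

**Definition 2.** A kernel $K(x,g)$ has an *$(l,N)$-factorization* if
$$K(x,g)=\sum_{i=1}^l\langle U_i(x),V_i(g)\rangle,$$
where $U_i,V_i$ are Borel functions with positive semidefinite values of order at most $N$.

We use the following known facts.

**Lemma 1.** Let $\mu$ be a probability measure on $\mathbb R^d$ with $D(\mu)<\infty$.

(i) (Talagrand [17].) There is a coupling of $x\sim\mu$ and $x'\sim\gamma$ with $\mathbb E|x-x'|^2\le2D(\mu)$.

(ii) (Maximum entropy of Gaussian laws.) If $\mu$ has mean $\bar x$ and its covariance has eigenvalues $1+s_j$, then
$$2D(\mu)\ge|\bar x|^2+\sum_j\big(s_j-\log(1+s_j)\big)\ge|\bar x|^2+0.3\sum_j\min\{s_j^2,|s_j|\}.$$
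The same holds for the second moment matrix, with the term $|\bar x|^2$ omitted.

(iii) (A special case of [18] and [19, Theorem 1.3].) Let $h$ be a linear combination of Hermite polynomials of total degree exactly four, and let $\mathcal T=\nabla^4h$. For $\eta\ge2$,
$$\|h\|_{L^\eta(\gamma)}\le C\Big(\eta^{3/2}\|\mathcal T\|_F+\eta^2\max_{|z_1|=\dots=|z_4|=1}\mathcal T(z_1,z_2,z_3,z_4)\Big).$$

For a standard Gaussian $z\in\mathbb R^d$ we also have
$$\mathbb E(|z|-\sqrt d)^2\le\mathbb E(|z|^2-d)^2/d=2.\tag{2}$$

The next lemma is the factorization principle of [20].

**Lemma 2.** Let $\mathcal C\ne\emptyset$ be a projection of a set defined by affine equations and $l$ LMIs of order at most $N$. Let $(f_a)$ be a semialgebraic family of affine functions that are nonnegative on $\mathcal C$. Then the kernel $f_a(Z)$, $Z\in\mathcal C$, has an $(l+1,N)$-factorization.

*Proof.* Restrict the variables to the affine hull of the feasible set, and compress each LMI $F_i$ to its range at a relative interior point. The feasible set is unchanged, and the system becomes strictly feasible. By SDP duality, on this affine hull,
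$$f_a=U_0(a)+\sum_{i=1}^l\langle U_i(a),F_i\rangle,\qquad U_0(a)\ge0,\quad U_i(a)\succeq0 .$$
Evaluate this identity at a feasible point above $Z$. All choices can be made semialgebraically, and are then Borel. ∎

## 3. Lower bounds for factorizations with small blocks

Section 3.1 replaces a factorization by a mixture of product measures. Sections 3.2 and 3.3 give inequalities that such mixtures satisfy, and apply them to two kinds of kernels.

### 3.1. Reformulation as a mixture

**Lemma 3.** Let $K$ have an $(l,N)$-factorization. Let $\sigma,\pi$ be probability measures with $\int K(x,g)\,\pi(dg)=1$ for every $x$, and let $\mathbb P$ have density $K$ with respect to $\sigma\otimes\pi$. For each $\delta\in(0,1)$ there is a mixture of product probability measures
$$\mathbb P'=\sum_{j=1}^qp_j\,\mu_j\otimes\nu_j,\qquad q\le l(3/\delta)^N,$$
which has the same two marginals as $\mathbb P$ and is within total variation distance $2\delta$ of it.

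*Proof.* Compress the $i$th block to the span of the ranges of all $U_i(x)$. A finite sum of the matrices $U_i(x)$ is then positive definite, so $V_i$ is integrable. Compress again to the range of $\int V_i\,d\pi$ and apply a congruence. We obtain $\int V_i\,d\pi=I$, and hence $\sum_i\operatorname{tr}U_i(x)=1$.

The law $\mathbb P$ can now be sampled in three steps. Draw $x\sim\sigma$. Choose an index $i$ and a vector $\psi$ from an orthonormal eigenbasis of $U_i(x)$, with probability equal to the eigenvalue. Draw $g$ with density $\psi^\top V_i(g)\psi$ with respect to $\pi$.

Before the last step, replace $\psi$ by a nearest point $\psi'$ of a $\delta$-net of the unit sphere with at most $(3/\delta)^N$ points. The Cauchy–Schwarz inequality gives
$$\int|\psi^\top V_i\psi-\psi'^\top V_i\psi'|\,d\pi=\int|(\psi-\psi')^\top V_i(\psi+\psi')|\,d\pi\le|\psi-\psi'|\,|\psi+\psi'|\le2\delta .$$
Thus the joint law changes by at most $\delta$ in total variation. The variables $x$ and $g$ are now independent given $j=(i,\psi')$.

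The marginal of $g$ has also changed by at most $\delta$. Restore it by applying to $g$ the transition kernel of a maximal coupling, with fresh randomness. This alters $g$ with probability at most $\delta$ and preserves conditional independence. ∎

**Remark 2.** The accuracy of the net does not have to depend on $l$. For this reason the bounds below involve the sum $N+\log l$, where the bound of [13] involves the product $N\log l$.

### 3.2. Kernels that are quadratic in a vector

The inner product of two independent vectors of small relative entropy contains an almost complete Gaussian summand.

**Lemma 4.** Let $x\sim\mu$ and $g\sim\nu$ be independent in $\mathbb R^d$, with $\eta=D(\mu)+D(\nu)<\infty$. On an enlarged probability space,
$$x^\top g=Y+\sqrt d\,Z+\varepsilon,$$
where $Z\sim\mathcal N(0,1)$ is independent of $Y$ and $\mathbb E\varepsilon^2\le C(1+\eta)$. Consequently,
$$\mathbb E\cos\big(2x^\top g/\sqrt d\big)\ge-\mathrm e^{-2}-C\sqrt{(1+\eta)/d}.\tag{3}$$

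*Proof.* Let $\Pi$ be the orthogonal projector onto the eigenspaces of $\mathbb Egg^\top$ with eigenvalues at most $2$. By Lemma 1(ii), its kernel has dimension $d_0\le7\eta$.

Apply Lemma 1(i) to the conditional law of $\Pi x$ given $(I-\Pi)x$. By the chain rule for relative entropy, this gives a vector $x'\sim\mathcal N(0,\Pi)$, independent of $(I-\Pi)x$, such that
$$\mathbb E|\Pi x-x'|^2\le2\eta .$$
We take $(x,x')$ independent of $g$. Set
$$Y=g^\top(I-\Pi)x,\qquad Z=g^\top x'/|\Pi g|,$$
using a fresh Gaussian $Z$ if $\Pi=0$. Given $g$ and $(I-\Pi)x$, the variable $Z$ is standard Gaussian. It is therefore independent of $(Y,g)$. The remainder is
$$\varepsilon=g^\top(\Pi x-x')+(|\Pi g|-\sqrt d)Z.$$

The first term has second moment at most $4\eta$, by independence and the choice of $\Pi$. For the second term, couple $g$ to a standard Gaussian by Lemma 1(i). By (2) and $\sqrt d-\sqrt{d-d_0}\le\sqrt{d_0}$, its $L^2$ norm is at most $\sqrt{2\eta}+\sqrt2+\sqrt{d_0}$. This proves the bound on $\varepsilon$.

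Finally, $\mathbb E\cos(2Y/\sqrt d+2Z)=\mathrm e^{-2}\,\mathbb E\cos(2Y/\sqrt d)\ge-\mathrm e^{-2}$, and the cosine is Lipschitz. This gives (3). ∎

**Remark 3.** Lemma 4 is a coupling form of an idea of Chakrabarti and Regev [14], who showed that most projections of a large Gaussian set resemble mixtures of translated Gaussians. See also [15].

**Proposition 1.** For unit vectors $a\in\mathbb R^d$, let $T_a\succeq0$ have trace one. Suppose that $\mathbb E\,a^\top T_aa\ge0.9$ for uniformly distributed $a$. If the kernel $g^\top T_ag$, $g\in\mathbb R^d$, has an $(l,N)$-factorization, then $N+\log l\ge cd$.

*Proof.* Let $\mathbb P$ have density $g^\top T_{\hat x}g$ with respect to $\gamma\otimes\gamma$. Given $x$, put $\beta=\hat x^\top T_{\hat x}\hat x$. The variable $t=\hat x^\top g$ then has density $\beta t^2+1-\beta$ with respect to $\gamma$. Hence
$$\mathbb E(t^2\mid x)\le3,\qquad \mathbb E(\cos2t\mid x)=(1-4\beta)\mathrm e^{-2}.$$
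By (2), $\mathbb E|x^\top g/\sqrt d-t|\le\sqrt{6/d}$. Therefore
$$\mathbb E_{\mathbb P}\cos\big(2x^\top g/\sqrt d\big)\le-2.6\,\mathrm e^{-2}+2\sqrt{6/d}.\tag{4}$$

Apply Lemma 3 with $\delta=1/50$. Passing to $\mathbb P'$ changes the expectation in (4) by at most $0.08$.

The marginal of $x$ is $\gamma$. The marginal $\nu$ of $g$ has density $g^\top\bar Tg$, where $\bar T=\mathbb ET_a$. Thus $D(\nu)\le\log\int(g^\top\bar Tg)^2d\gamma\le\log3$. The mutual information between the mixture index and either vector is at most $\log q$, so
$$\sum_jp_j\big(D(\mu_j)+D(\nu_j)\big)\le2\log q+\log3 .$$
Average (3) over the components, use concavity of the square root, and compare with (4). We obtain
$$0.13<1.6\,\mathrm e^{-2}-0.08\le C\sqrt{(1+\log q)/d}.$$
Since $\log q\le\log l+N\log150$, the claim follows. ∎

### 3.3. Kernels that are affine in a matrix

For $x,y\in\mathbb R^d$ and a symmetric matrix $H$ of order $d^2$, define
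$$h_H(x,y)=\big\langle(xx^\top-I)\otimes(yy^\top-I),\,H\big\rangle .$$
We identify a $d\times d$ matrix $G$ with the vector $g$ for which $g^\top(x\otimes y)=x^\top Gy$, and put
$$\Lambda(x,y,G)=h_{gg^\top-I}(x,y).$$

**Lemma 5.** Let $(x,y)\sim\mu$ be independent of $G\sim\nu$. Suppose that both laws have densities at most $\mathrm e^\eta$ with respect to $\gamma$, where $\eta\ge2$. Then
$$(\mathbb E\,x^\top Gy)^2\le\mathbb E\Lambda+C\eta^2 .$$

*Proof.* Let $\bar g=\mathbb Eg$. Write $\operatorname{Cov}(g)-I=H_0+H_1$, where $H_1\succeq0$ is the spectral part with eigenvalues above $1$. Then $\|H_0\|\le1$. Both relative entropies are at most $\eta$, so Lemma 1(ii) gives
$$|\bar g|^2+\operatorname{tr}H_1+\|H_0\|_F^2\le C\eta,\qquad \|\mathbb Exx^\top\|+\|\mathbb Eyy^\top\|\le C\eta .$$
By independence, $\mathbb E\Lambda=\mathbb Eh_{\bar g\bar g^\top}+\mathbb Eh_{H_1}+\mathbb Eh_{H_0}$.

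For a fixed matrix $Z$ with associated vector $z$,
$$h_{zz^\top}=(x^\top Zy)^2-|Z^\top x|^2-|Zy|^2+|z|^2 .$$
Hence $\mathbb Eh_{zz^\top}\ge(\mathbb E\,x^\top Zy)^2-C\eta|z|^2$. Apply this to $\bar g$ and to the spectral decomposition of $H_1$. It follows that
$$\mathbb Eh_{\bar g\bar g^\top}+\mathbb Eh_{H_1}\ge(\mathbb E\,x^\top Gy)^2-C\eta^2 .$$

The polynomial $h_{H_0}$ is a combination of Hermite polynomials of degree four, with leading form $(x\otimes y)^\top H_0(x\otimes y)$. Its fourth derivative has Frobenius norm at most $24\|H_0\|_F\le C\sqrt\eta$. The leading form is bounded by $1$ on the unit sphere. By polarization, the fourth derivative is therefore bounded by $C$ on unit vectors. Jensen's inequality, the density bound and Lemma 1(iii) give
$$|\mathbb Eh_{H_0}|\le(\mathbb E|h_{H_0}|^\eta)^{1/\eta}\le\mathrm e\,\|h_{H_0}\|_{L^\eta(\gamma)}\le C\eta^2.\qquad∎$$

**Proposition 2.** Let $d\ge2$ and $S(x,y)\in\mathbb R^{d\times d}$. Suppose that the kernel $1+\langle S(x,y),\Delta\rangle$, $\|\Delta\|\le1$, has an $(l,N)$-factorization. Then, for independent standard Gaussian $x,y\in\mathbb R^d$,
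$$\mathbb E\,x^\top S(x,y)y\le C\sqrt d\,(N\log d+\log l).$$

*Proof.* The kernel is nonnegative, so $\|S(x,y)\|_*\le1$. The set $\Omega=\{\|G\|\le3\sqrt d\}$ has Gaussian measure at least $1-\mathrm e^{-d/2}$, by $\mathbb E\|G\|\le2\sqrt d$ and Gaussian concentration. Let $\pi$ be $\gamma$ conditioned on $\Omega$, and set
$$K=1+\frac{\langle S(x,y),G\rangle}{3\sqrt d},\qquad t=x^\top Gy,\qquad \tau=\frac{\mathbb E\,x^\top S(x,y)y}{3\sqrt d}.$$
On $\Omega$ we have $0\le K\le2$, and $\int K\,d\pi=1$ by symmetry. Let $\mathbb P$ have density $K$ with respect to $\gamma\otimes\pi$.

If $G$ is an unconditioned Gaussian matrix, then $\mathbb E(Kt)=\tau$. Also $\mathbb E(K\Lambda)=0$, because $K$ is affine in $G$, while $\Lambda$ consists of Hermite polynomials of degree two in $G$. Both integrands have $L^2$ norms bounded by a polynomial in $d$. Conditioning on $\Omega$ thus changes their expectations by at most $Cd^C\mathrm e^{-d/4}$, which is bounded. Consequently,
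$$\mathbb E_{\mathbb P}\,t\ge\tau-C,\qquad \mathbb E_{\mathbb P}\Lambda\le C.\tag{5}$$

Apply Lemma 3 with $\delta=d^{-8}$. On $\Omega$, both $|t|$ and $|\Lambda|$ are at most $Cd^2(|x|^2+d)(|y|^2+d)$. Their second moments under $\mathbb P$ and $\mathbb P'$ are therefore at most $Cd^8$. By the Cauchy–Schwarz inequality, their expectations change by at most $Cd^4\sqrt\delta=C$. So (5) also holds for $\mathbb P'$.

Both marginals of $\mathbb P'$ have Gaussian densities at most $4$. Hence $\mu_j$ and $\nu_j$ have densities at most $4/p_j$, and Lemma 5 applies with $\eta_j=2+\log(1/p_j)$. The components with $\log(1/p_j)>\log q+s$ have total weight at most $\mathrm e^{-s}$. Thus $\sum_jp_j\eta_j^2\le C(1+\log q)^2$. Averaging Lemma 5 gives
$$(\mathbb E_{\mathbb P'}t)^2\le\mathbb E_{\mathbb P'}\Lambda+C(1+\log q)^2 .$$
It follows that $\tau\le C(1+\log q)\le C(N\log d+\log l)$. ∎

**Remark 4.** Moment estimates for polynomials on large sets are also the main tool of [12, 13, 16]. Applied directly to the cubic $x^\top Gy$, they bound its mean by $C\eta^{3/2}$, which leads to the exponent $1/3$. The additional identity $\mathbb E(K\Lambda)=0$ lowers this to order $\eta$ on average over the components.

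## 4. Size of semidefinite programs for SLQ design

### 4.1. Lower bounds

We use a fully actuated plant with one unstable mode that accounts for most of the cost.

**Assumption 1.** Let $m=n\ge2$, $B=Q=I$ and $A=\lambda ee^\top$ for a unit vector $e$. Moreover, $r\lambda^2\ge4$ and $\operatorname{tr}X\le\frac12\lambda^2e^\top Xe$.

We regard $J^*$ and $v$ as functions of $R$, and put
$$\omega=\tfrac14\lambda^2e^\top Xe,\qquad \phi(R)=\min\{u^\top Ru:e^\top u=1\},$$
$$\mathcal W_\kappa=\{R\in\mathcal S^n:\ I\preceq R\preceq\kappa I,\ \operatorname{tr}R\le4n\}.$$
The value $\kappa=\infty$ is allowed.

**Lemma 6.** Under Assumption 1, $3\omega\phi(R)\le J^*(R)\le10\omega\phi(R)$ for all $R\succeq I$.

*Proof.* Let $u_*$ attain $\phi=\phi(R)\ge1$, and take the gain $L=-\lambda u_*e^\top$. Then $(A+L)^2=0$ and $L(A+L)=0$. Its cost matrix is therefore
$$I+\lambda^2\big(\phi+r|e-u_*|^2\big)ee^\top .$$
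Since $|e-u_*|^2=|u_*|^2-1\le\phi$, we get $J^*\le\operatorname{tr}X+8\omega\phi\le10\omega\phi$.

For the lower bound, put $\beta=3\lambda^2/4$. As $r\lambda^2\ge4$,
$$\min_t\big(t^2+r\beta(\lambda s+t)^2\big)=\frac{r\beta\lambda^2}{1+r\beta}s^2\ge\beta s^2 .$$
Take $s=e^\top x$ and $t=e^\top u$, and use $u^\top Ru\ge\phi t^2$. This shows that $P=\beta\phi\,ee^\top$ is feasible in (1). Its objective value is $3\omega\phi$. ∎

**Theorem 1.** Let Assumption 1 hold, and let $\alpha\ge1$ and $\kappa\ge200\alpha$. If a program of size $(l,N)$ is an $\alpha$-approximation on $\mathcal W_\kappa$, then
$$N+\log l\ge c\,\frac{\min\{\kappa,n\}}\alpha\tag{6}$$
and
$$N\log n+\log l\ge c\,\frac{\sqrt n}\alpha .\tag{7}$$

*Proof.* Since $N\ge1$, we may assume $\alpha\le n/400$. Divide all costs by $\omega$.

*Step 1: a factorization.* Put $\rho=40\alpha$. For a unit vector $a\perp e$, define
$$R_a=2I+\rho(e-a)(e-a)^\top .$$
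This matrix lies in the interior of $\mathcal W_\kappa$. The matrices $R_a+\rho aa^\top$ and $2R_a-2I$ also lie in $\mathcal W_\kappa$. Testing with $u=e+a$ gives $\phi(R_a)\le4$, whereas
$$\phi(R_a+\rho aa^\top)\ge\rho\min_t\big((1-t)^2+t^2\big)=\rho/2 .$$

The function $v$ is concave and finite near $R_a$. It therefore has an affine majorant $f_a$ with $f_a(R_a)=v(R_a)$, which we choose semialgebraically in $a$. The function $f_a$ is positive on $\mathcal W_\kappa$, and Lemma 6 gives
$$f_a(R_a)\le40,\qquad f_a(R_a+\rho aa^\top)\ge60,$$
$$0<f_a(2I)=2f_a(R_a)-f_a(2R_a-2I)\le80 .$$
Define $S_a\in\mathcal S^n$ by $f_a(2I+\Delta)/f_a(2I)=1+\langle S_a,\Delta\rangle$. Then
$$a^\top S_aa\ge\frac{20}{80\rho}=\frac1{160\alpha}.\tag{8}$$

Let $\mathcal C$ be the set of $R$ for which the program has a feasible point with nonnegative objective. It contains $\mathcal W_\kappa$, and each $f_a$ is nonnegative on it. By Lemma 2, the kernel
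$$1+\langle S_a,\Delta\rangle,\qquad 2I+\Delta\in\mathcal W_\kappa,\tag{9}$$
has an $(l+2,N)$-factorization. All symmetric $\Delta$ with $\|\Delta\|\le1$ are allowed in (9), so $\|S_a\|_*\le1$. In particular, for a uniform unit vector $b$ orthogonal to $e$ and $a$,
$$\mathbb E_b\,b^\top S_ab\le\frac1{n-2}.\tag{10}$$

*Step 2: proof of (6).* Put $s=\min\{\kappa,n\}/2$ and $d=\lfloor s/(3200\alpha)\rfloor$. We may assume $d\ge1$. Substitute $\Delta=s\hat g\hat g^\top$ in (9) and multiply by $|g|^2$. This gives a factorization of $g^\top(I+sS_a)g$. In particular, $I+sS_a\succeq0$.

Choose a uniform $d$-dimensional subspace $\mathcal V$ of $e^\perp$, and then a uniform unit vector $a\in\mathcal V$. Let $T_a$ be the compression of $I+sS_a$ to $\mathcal V$, divided by its trace.

Given $a$, the space $\mathcal V\cap a^\perp$ is uniform in $\{e,a\}^\perp$. By (10) and $s\le n-2$, the trace of $I+sS_a$ on this space has mean at most $2d$. By (8), $a^\top(I+sS_a)a\ge s/(160\alpha)$. Therefore
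$$\mathbb E(1-a^\top T_aa)\le320\alpha d/s\le0.1 .$$
Fix a subspace $\mathcal V$ for which the conditional mean is at most $0.1$. Proposition 1 gives $N+\log(l+2)\ge cd$, which proves (6).

*Step 3: proof of (7).* Now put $d=\lfloor(n-1)/2\rfloor$. Let $[O_1\ O_2]$ be a uniform orthonormal frame in $e^\perp$, with $d$ columns in each block. For independent standard Gaussian $x,y\in\mathbb R^d$, set
$$a=\frac{O_1\hat x+O_2\hat y}{\sqrt2},\qquad b=\frac{O_1\hat x-O_2\hat y}{\sqrt2},\qquad S(x,y)=2O_1^\top S_aO_2 .$$
Substituting $\Delta=O_1\Delta'O_2^\top+O_2\Delta'^\top O_1^\top$ in (9) gives a factorization of $1+\langle S(x,y),\Delta'\rangle$ for $\|\Delta'\|\le1$.

The pair $(a,b)$ is a uniform orthonormal pair in $e^\perp$, independent of $(x,y)$. By (8), (10) and $\alpha\le n/400$,
$$\mathbb E\,x^\top S(x,y)y=\mathbb E\big(|x||y|\big)\,\mathbb E\big(a^\top S_aa-b^\top S_ab\big)\ge cd/\alpha .$$
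Fix a frame for which this inequality holds. Proposition 2 gives (7). ∎

**Remark 5.** Theorem 1 also covers covariance formulations, which minimize over a fixed feasible set an objective whose coefficients are affine in $W$. After the reduction in the proof of Lemma 2, such a program is strictly feasible. Its dual has the form of Problem 1, with the same size and value.

**Remark 6.** The theorem limits the order of the LMIs, not the information in the data. Short experiments may still be assembled into one large LMI. If instead all LMIs have order below $cn/(2\alpha)$, then $\mathrm e^{cn/(2\alpha)}$ of them are needed on $\mathcal W_\infty$, even when the plant is known exactly.

### 4.2. A matching linear program

The upper bound follows from a standard sampling argument, in the spirit of [5].

**Lemma 7.** For $d\ge2$ and $\beta>0$, there are $z_1,\dots,z_l\in\mathbb R^d$ with $\log l\le C(d/\beta+\log d)$ such that, for $H\in\mathcal S^d$,
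$$z_j^\top Hz_j\ge0\ \text{ for all }j\quad\Longrightarrow\quad H+\tfrac\beta d\operatorname{tr}(H)I\succeq0.\tag{11}$$
The cone generated by the matrices $z_jz_j^\top$ contains $Z+\frac\beta d\operatorname{tr}(Z)I$ for every $Z\succeq0$.

*Proof.* If $H$ violates the conclusion of (11), it can be scaled so that $\lambda_{\min}(H)=-1$ and $\operatorname{tr}H<d/\beta$. For a standard Gaussian $z$ we then have $z^\top Hz=-t^2+\zeta$. Here $t\sim\mathcal N(0,1)$, and $\zeta$ is an independent Gaussian quadratic form with mean below $1+d/\beta$.

The fourth central moment of $\zeta$ is at most $15$ times its squared variance. Hölder's inequality therefore gives $\Pr(\zeta\le\mathbb E\zeta)\ge1/60$. It follows that
$$\Pr(z^\top Hz<0)\ge\tfrac1{60}\Pr(t^2>1+d/\beta)\ge\epsilon:=\mathrm e^{-C(1+d/\beta)}.$$
The sets $\{z:z^\top Hz<0\}$ form a class of VC dimension at most $d^2$. By the $\epsilon$-net theorem [21], some set of at most $Cd^2\epsilon^{-1}\log(2/\epsilon)$ points meets every member of measure at least $\epsilon$. This proves (11). The last assertion follows from Farkas' lemma, since the map $H\mapsto H+\frac\beta d\operatorname{tr}(H)I$ is self-adjoint. ∎

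**Theorem 2.** Let $(A,B)$ be any stabilizable plant, and let $\Gamma>0$. Consider a set of weights $W\succeq I$ on which $\operatorname{tr}\mathcal B(P^*(W),W)\le\Gamma(n+m)$. For every $\alpha>1$, there is an $\alpha$-approximation on this set with $N=1$ and
$$\log l\le C\Big(\frac{\Gamma(n+m)}{\alpha-1}+\log(n+m)\Big).$$

*Proof.* Apply Lemma 7 with $d=n+m$ and $\beta=(\alpha-1)/\Gamma$. Maximize $\operatorname{tr}(XP)$ subject to
$$\mathcal B\Big(P,\ \frac{W+(\alpha-1)I}\alpha\Big)=\sum_{j=1}^l\theta_jz_jz_j^\top,\qquad\theta_j\ge0 .$$
Since $W\succeq I$, each feasible $P$ is feasible in (1). Thus $v\le J^*$.

For $P=P^*/\alpha$, the left side equals $\big(\mathcal B(P^*,W)+(\alpha-1)I\big)/\alpha$. The cone of Lemma 7 contains $I$, and $\frac\beta d\operatorname{tr}\mathcal B(P^*,W)\le\alpha-1$. Hence this matrix lies in the cone, and $v\ge J^*/\alpha$. ∎

## 5. Examples

### 5.1. Example 1: An unstable system

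The second example of [1] has $B=I$ and a positive matrix $A$ with one unstable mode. An analogue in dimension $n$ is
$$A=\frac2{n\sqrt r}\mathbf 1\mathbf 1^\top,\quad B=Q=I,\quad \mu_0=\mathbf 1,\quad \Sigma_0+\frac r{1-r}\Sigma\preceq I,\quad \frac12\le r<1,\tag{12}$$
where $\mathbf 1$ is the vector of ones.

**Corollary 1.** For system (12) and $2\le\alpha\le n/\log n$, the least value of $N+\log l$ over all $\alpha$-approximations on $\mathcal W_\infty$ lies between $cn/\alpha$ and $Cn/\alpha$. The upper bound is attained with $N=1$.

*Proof.* Here $e=\mathbf 1/\sqrt n$, $\lambda^2=4/r$, $e^\top Xe\ge n$ and $\operatorname{tr}X\le2n$. So Assumption 1 holds, and (6) gives the lower bound.

The gain $L=-A$ shows that $e^\top P^*e\le1+\lambda^2e^\top Re\le1+32n$. Hence
$$\operatorname{tr}\mathcal B(P^*,W)=\operatorname{tr}W+4e^\top P^*e-(1-r)\operatorname{tr}P^*\le140n .$$
Theorem 2 applies with $\Gamma=70$. ∎

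The lower bounds also apply to the trace objective used in Problem 4 of [1]. Indeed, $X=I$ satisfies Assumption 1 whenever $\lambda^2\ge\max\{2n,4/r\}$.

### 5.2. Example 2: The semidefinite cone

Let $\mathcal D=\{Z\in\mathcal S^n:Z\succeq0,\ \operatorname{tr}Z=1\}$, and let $\mathcal O$ be the unit ball of the operator norm on $\mathbb R^{n\times n}$.

**Corollary 2.** Let $n\ge2$ and $\alpha\ge1$. Let $\mathcal C$ be a projection of a set defined by affine equations and $l$ LMIs of order at most $N$.

(i) If $\mathcal D\subseteq\mathcal C\subseteq I/n+\alpha(\mathcal D-I/n)$, then $N+\log l\ge cn/\alpha$. For $2\le\alpha\le n/\log n$, a polytope attains this order.

(ii) If $\mathcal O\subseteq\mathcal C\subseteq\alpha\mathcal O$, then $N\log n+\log l\ge c\sqrt n/\alpha$.

*Proof.* (i) For unit $a$, the function $Z\mapsto a^\top Za+(\alpha-1)/n$ is nonnegative on $\mathcal C$. Apply Lemma 2 at $Z=\hat g\hat g^\top$ and multiply by $|g|^2$. This gives an $(l+1,N)$-factorization of
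$$g^\top\Big(aa^\top+\frac{\alpha-1}nI\Big)g .$$
Restrict $a$ and $g$ to a subspace of dimension $d=\lfloor n/(10\alpha)\rfloor$, where we may assume $d\ge1$. The compressed matrix has trace at most $1.1$, and its quadratic form at $a$ is at least $1$. Proposition 1 applies after normalization. The matching polytope is $\{Z:\operatorname{tr}Z=1,\ z_j^\top Zz_j\ge0\text{ for all }j\}$, from Lemma 7 with $\beta=\alpha-1$.

(ii) The functions $\Delta\mapsto1+\hat x^\top\Delta\hat y/\alpha$ are nonnegative on $\mathcal C$. Apply Lemma 2 and Proposition 2 with $S(x,y)=\hat x\hat y^\top/\alpha$. ∎

For fixed $\alpha>1$, part (i) raises the exponent $\sqrt n$ of [12] and the exponent $\min\{\sqrt n,n/N\}$ of [13] to the optimal order $n$, for all $N$ up to a small constant multiple of $n$.

## 6. Conclusion

Among programs that are affine in the weights, the LMI order in the SDP approach to SLQ design cannot in general be reduced by more than a constant factor without using exponentially many inequalities. This holds even when only a constant-factor estimate of the optimal cost is required. For the plant (12) and the weights $\mathcal W_\infty$, the best possible value of $N+\log l$ is of order $n/\alpha$ when $2\le\alpha\le n/\log n$.

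For weights of bounded condition number, our bounds do not match. With fixed $\alpha>1$ and fixed $\kappa\ge200\alpha$, the smallest linear program for (12) has between $\mathrm e^{\Omega(\sqrt n)}$ and $\mathrm e^{O(n)}$ inequalities. Determining this exponent remains open.
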